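# A Thermodynamic Speed Limit for Feature Binding in Noisy Recurrent Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a tradeoff between speed, distance and dissipation in feature binding. It holds for networks with additive white noise whose columns interact through finite-range synapses that weight fixed Lipschitz output functions. The weights may be asymmetric and time dependent, and the dynamics within a column is arbitrary. The class contains locally coupled oscillators and the locally coupled competitive layer model (CLM) in its constrained gradient form, with any number of layers and any annealing schedule. Suppose such a network starts from independent columns and, within time $t$, creates mutual information $I$ between regions at distance $n$. We show that its entropy production is at least $I(n-2\ell)^2/(8Dt)$, where $\ell$ is the synaptic range and $D$ is half the largest second moment of the lateral weights. A relay network attains this bound up to a logarithmic factor. For energy-based networks with bounded activities that start in equilibrium, the same method shows that information about a bounded local perturbation has a Gaussian tail in distance. The constant in its exponent is optimal and independent of the noise level.

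## 1 Introduction

To bind the features of an object, a network has to make distant neurons agree on a label. The label may be an oscillation phase (von der Malsburg 1981), a spin state (Peterson & Söderberg 1989), or a layer, as in the CLM (Ritter 1990; Wersing, Steil, & Ritter 2001). If the labels are interchangeable, agreement has to be established by communication, and with local connections this takes time.

How much time seems to depend on the model. Chains of relaxation oscillators synchronize faster than chains of phase oscillators (Somers & Kopell 1993; Terman & Wang 1995). For the CLM, Wersing et al. (2001) observed that the gap between the coherent eigenmode and the fragmenting modes closes as the interactions become local. Their self-inhibitory annealing improves coherence at the expense of convergence time. Such analyses concern particular dynamics. They leave open whether more layers, another nonlinearity, a better schedule or a temporal code could remove the tradeoff.

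In this contribution we show that, in the presence of noise, a quantitative tradeoff survives all these changes. For the networks defined in Section 2, started from independent columns and coupled only locally,

$$
\text{entropy production}\times\text{time}\;\ge\;\frac{\text{information}\times(\text{distance}-2\ell)^2}{8D}.
$$

The only properties of the network that enter are the range $\ell$ and the diffusion constant $D$ of its lateral weights. The proof assigns a spatial density to mutual information and shows that moving this density costs entropy, as moving a mass through a viscous medium does.

Section 2 defines the model. Section 3 states the speed limit, a stronger limit for networks that start in equilibrium, and the extent to which both are tight. Section 4 relates them to earlier work and applies them to contour grouping. Section 5 discusses their scope. The proofs are given in the appendices.

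## 2 The network model

### 2.1 The architecture

The network consists of finitely many columns $r$, placed in a metric space with distance $d(r,r')$. The state $x_r$ is a vector of any finite dimension. Each activity ranges over an interval, bounded or not, and is reflected at its finite ends. The dynamics is

$$
dx_r=b_r\,dt+\sqrt{2\varepsilon}\,dW_r,\qquad
b_r=F_r(x_r,t)+\sum_{r'\ne r}f_{rr'}(x_r,t)\,\sigma_{r'}(x_{r'})+\xi_r(x,t), \tag{1}
$$

with independent standard Brownian motions $W_r$ and noise level $\varepsilon>0$. The vertical dynamics $F_r$ is arbitrary. The vector-valued output functions $\sigma_r$ are time independent and 1-Lipschitz. The lateral weights are matrices with operator norms

$$
\|f_{rr'}\|\le c_{rr'}=c_{r'r},\qquad c_{rr'}=0\quad\text{if }d(r,r')>\ell .
$$

Only these bounds are symmetric, not the weights. The term $\xi$ collects any further input, such as a global inhibition or a change of the scene. We put

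$$
D=\tfrac12\max_r\sum_{r'}c_{rr'}\,d(r,r')^2 . \tag{2}
$$

For a chain with unit spacing and nearest-neighbour weight $\Lambda$, this is the diffusion constant $\Lambda$.

The constrained gradient dynamics of the CLM (Wersing et al. 2001, Eq. 6) is obtained for $x_r=(x_{r1},\dots,x_{rL})\ge0$, $\sigma_r(x)=x$, diagonal matrices $f_{rr'}$, and

$$
F_{r\alpha}=J\Big(h_r-\sum_\beta x_{r\beta}\Big)+\big(f^\alpha_{rr}-T(t)\big)x_{r\alpha}.
$$

Here $h_r$ is the input and $T(t)$ is the self-inhibition. Networks of relaxation oscillators with additive sigmoidal coupling and noise on all variables also have the form (1).

### 2.2 Entropy production

The density $\mu_t$ of the activities obeys the Fokker–Planck equation

$$
\partial_t\mu+\operatorname{div}(\mu v)=0,\qquad v=b-\varepsilon\nabla\log\mu, \tag{3}
$$

with no flux through the boundary. The entropy production up to time $t$ is (Seifert 2005)

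$$
\Sigma=\frac1\varepsilon\int_0^t\sum_r\|v_r\|^2\,du,\qquad \|v_r\|^2=\mathbb E|v_r|^2 . \tag{4}
$$

It vanishes in equilibrium. For a time-independent gradient dynamics, $\varepsilon\Sigma$ is the loss of free energy. In general it also includes the dissipated work of annealing and of asymmetric weights.

We assume throughout that the solution is *regular*: $\mu_0$ has finite entropy, second moments are bounded on $[0,t]$, and $\int_0^t\mathbb E(|b|^2+|\xi|^2+|v|^2)\,du<\infty$. For the examples of Appendix B this is standard (Föllmer 1986). Logarithms are natural, and $x_A$ denotes the activities in a set $A$ of columns.

## 3 Theoretical Analysis

### 3.1 The Cost of Coherence

Let $A_1,A_2$ be sets of columns at distance at least $n>2\ell$. Choose $0<R\le n/2-\ell$. The neighbourhoods $B_j=\{r:d(r,A_j)<R+\ell\}$ are then disjoint. Define

$$
I_t=I\big(x_{A_1}(t);x_{A_2}(t)\big),\qquad
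I_0=I\big(x_{B_1}(0);x_{B_2}(0)\big),\qquad
\Gamma=\frac1{4\varepsilon}\int_0^t\sum_{r\in B_1\cup B_2}\|\xi_r\|^2du ,
$$

where $I(\cdot\,;\cdot)$ is mutual information.

**Theorem 1.** *Every regular solution of (1) satisfies*

$$
\sqrt{I_t}\;\le\;\sqrt{I_0+\Gamma}+\frac{\sqrt{2Dt\,\Sigma}}{R}. \tag{5}
$$

*In particular, if the columns are initially independent and $\xi=0$, then*

$$
\Sigma\;\ge\;\frac{I_t\,(n-2\ell)^2}{8Dt}. \tag{6}
$$

*In both inequalities, the sum in (4) may be restricted to $B_1\cup B_2$.*

The number of neurons per column, the vertical interactions and the noise level do not appear in (6). No energy function is assumed, and the network may be far from equilibrium.

The idea is to draw a boundary around each target and let both boundaries shrink continuously. Let $H(s,t)$ be $\varepsilon$ times the mutual information between the two interiors, where $s$ measures how far the boundaries have moved. A synapse that crosses a boundary reports its presynaptic output through a Gaussian channel. The noise of this channel grows from zero to infinity as the boundary passes along the synapse. For a suitable growth law and $\xi=0$, we obtain

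$$
\partial_tH\le\sqrt{2\,(-\partial_sH)\,Y},\qquad \int Y\,ds\le D\sum_r\|v_r\|^2 .
$$

Thus $-\partial_sH$ acts as a density of information, and the entropy production controls the kinetic energy with which it can move toward the targets.

### 3.2 Propagation from Equilibrium

Theorem 1 allows fast binding at a price proportional to $1/t$. The price is much higher if the network starts in equilibrium and is driven only at a distance from the target.

Suppose all activities range over bounded intervals. Suppose also that $F$ and $f$ are time independent and that $b-\xi=-\nabla E$ for a continuously differentiable energy $E$. The equilibrium density is $\pi\propto e^{-E/\varepsilon}$. For a set $A$ and $\theta>0$, put

$$
\kappa=\max_r\sum_{r'}c_{rr'}\,\psi\big(\theta d(r,r')\big),\qquad
\psi(u)=\frac{e^{2u}-1-2u}{4},\qquad
\Xi^2=\sup_{x,u}\sum_re^{-2\theta d(r,A)}|\xi_r(x,u)|^2 .
$$

**Theorem 2.** *Under these assumptions, if $\mu_0=\pi$, the relative entropy of the marginals on $A$ satisfies*

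$$
\mathrm{KL}\big(\mu_t^A\,\big\|\,\pi^A\big)\le\frac{t\,\Xi^2}{\varepsilon}\,e^{2\kappa t}. \tag{7}
$$

*In particular, if $|\xi|\le\Xi_0$ and $\xi$ acts only on columns at distance at least $n$ from $A$, then*

$$
\mathrm{KL}\big(\mu_t^A\,\big\|\,\pi^A\big)\le\frac{t\,\Xi_0^2}{\varepsilon}\,
\exp\Big(-\frac{n^2}{2Dt}\big(2-e^{n\ell/(Dt)}\big)\Big). \tag{8}
$$

For $Dt\gg n\ell$ the exponent approaches $-n^2/(2Dt)$. The perturbation need not be small and may depend on time and on the state of the whole network. The energy may be frustrated and multistable. A bistable medium can carry fronts at constant speed, but by (8) such a front cannot be launched from equilibrium with a force that is subexponential in the distance.

### 3.3 Tightness

**Theorem 3.** *(a) For every integer $K\ge2$ there is a network (1) with $\xi=0$, initially independent columns and $n=2K\ell$, and a time $t$ with $n^2/(Dt)=K/\log2$, such that*

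$$
I_t\ge\log2-o(1),\qquad \Sigma=O(K\log K)\qquad(K\to\infty).
$$

*(b) For fixed $D,\varepsilon,\Xi_0>0$, $\ell=1$ and $n\ll t\ll n^2/\log n$, there are linear chains as in Theorem 2 for which*

$$
\log\mathrm{KL}(\mu_t^A\|\pi^A)=-(1+o(1))\,\frac{n^2}{2Dt}.
$$

So (6) is tight up to a factor of order $\log(n^2/(Dt))$, and the constant in the exponent of (8) cannot be improved. The chain in (b) is the linear dynamics of the difference between two CLM layers. In this sense, no nonlinear design spreads news from equilibrium faster than the linear eigenmodes do.

## 4 Application to Contour Grouping

### 4.1 Related Work

Finite-time versions of the second law bound entropy production by the squared distance that a distribution travels in *state space* (Aurell et al. 2012; Nakazato & Ito 2021). The flow of information between two subsystems was analysed by Allahverdyan, Janzing, & Mahler (2009) and Horowitz & Esposito (2014). Otsubo et al. (2020) bounded this flow in terms of entropy production and Fisher information, and our Cauchy–Schwarz step is of the same kind. Bryant & Machta (2023) computed the cost of sending a bit over a distance for specific physical channels. To our knowledge, a bound in terms of distance *along the wiring*, valid for nonlinear and driven networks, is new.

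Theorem 2 is an entropy analogue of the Gaussian heat kernel bounds of Carne (1985), Varopoulos (1985) and Davies (1992), whose exponential weights we borrow. Masaoka, Soejima, & Watanabe (2024), using an inequality of Gosset & Huang (2016), proved that local reversible Markov chains at criticality have dynamic exponent at least two. That result concerns the spectral gap, whereas (8) concerns the full nonlinear response at finite times.

Balancing a boundary flux against dissipation goes back to Holley & Stroock (1977), and Gallay & Slijepčević (2012) developed it for deterministic systems with a nonnegative energy density. Moving a cut continuously along a coupling is modelled on the cable systems of Lupu (2016). The new step is to choose the channel noise so that the Fisher information in the flux equals the spatial derivative of the information itself.

### 4.2 Grouping from a Random Start

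Consider a noisy CLM with $L$ identical layers and $\xi=0$. Let its columns start independently, each with a law that is invariant under permutations of the layers. Label each feature by its most active layer.

**Corollary 1.** *If two features at distance $n>2\ell$ carry the same label at time $t$ with probability at least $1-\delta$, where $\delta\le1/2$, then for every annealing schedule*

$$
t\,\Sigma\ge\frac{(n-2\ell)^2}{8D}\Big((1-\delta)\log L-\mathsf h(\delta)\Big),
$$

*where $\mathsf h$ is the binary entropy.*

*Proof.* By symmetry each label is uniform. Fano's inequality bounds $I_t$ from below by the bracket. Now apply (6). ∎

The same argument applies to oscillators whose phase, rounded to one of $L$ bins, is uniformly distributed. For fixed $I_t$, binding with bounded total entropy production takes time of order at least $n^2/D$. Binding a contour at speed $n/t$ costs at least about $I_t\,n/(8Dt)$ per unit length.

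A global inhibition $z/N$ among $N$ columns enters (5) through $\Gamma$. For activities in $[0,1]$ we have $\Gamma\le z^2NLt/(4\varepsilon)$. On a contour with $N$ of order $n$ and for $t=O(n^2)$, this is negligible if $z\ll n^{-3/2}$, with $L$ and $\varepsilon$ fixed. This includes the range $z=O(n^{-2})$ in which the coherent eigenmode of a circle remains dominant.

### 4.3 Regrouping after a Local Change

Let a network as in Theorem 2 be in equilibrium when a gap in a contour is opened or closed. This alters the drift on a set $S$ of columns by a force of norm at most $\Xi_0$.

**Corollary 2.** *Let $d(S,A)\ge n$, and let $G$ satisfy $1\le G\le n/(4\ell)$ and $e^{2G}\ge n^2\Xi_0^2/(D\varepsilon)$. For*

$$
t\le\frac{n^2}{11\,D\,G},
$$

*the probability of every event determined by $x_A(t)$ differs from its equilibrium value by less than $1/4$.*

*Proof.* Take $\theta=2G/n\le1/(2\ell)$. Since $\psi(u)\le u^2e^{2u}/2$, we have $\kappa\le eD\theta^2$ and hence $\kappa t\le G$. Also $\Xi\le\Xi_0e^{-2G}$. So (7) gives $\mathrm{KL}\le1/11$, and Pinsker's inequality bounds the total variation distance by $\sqrt{1/22}<1/4$. ∎

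One such event is that two distant features share a layer. If $D$ and $\ell$ are fixed and $\Xi_0$ and $1/\varepsilon$ are polynomial in $n$, revising this binding takes time of order at least $n^2/\log n$, whatever the number of layers.

## 5 Discussion

### 5.1 Binding Properties

Temporal and spatial label codes obey the same inequality (6). A locally coupled oscillator network that binds much faster than diffusion must pay for it in entropy production, and so must a CLM under rapid annealing. Theorem 2 adds that a distant source of polynomial strength cannot make this payment for a network in equilibrium. Asymmetric weights, annealing and reinitialization all supply free energy along the contour itself.

### 5.2 Limitations

Theorem 1 constrains the product $t\Sigma$, not the time alone, and it may be far from tight for a given network. It gives little information when a strong global inhibition makes $\Gamma$ large. The model does not include discrete spins, spikes, delays, or lateral input that is summed inside the transfer function. We have not removed the logarithm in Theorem 3(a). The network used there is asymmetric and has gated weights, and we do not know whether self-inhibitory annealing comes equally close to (6).

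### 5.3 Biological Relevance

The quantity $\Sigma$ measures irreversibility at the level of the activities and should not be identified with metabolic consumption. Within this description, the results predict that rapid grouping of long contours by horizontal connections alone requires a departure from detailed balance, growing at least in proportion to length times speed.

## Appendix A: Proof of Theorems

We use two standard facts.

*Chain rule* (Ambrosio, Gigli, & Savaré 2008, Chapters 8 and 10). Let $p_t$ be probability densities on a convex domain, with bounded second moments and finite initial entropy. Suppose they solve $\partial_tp+\operatorname{div}(p\,u)=0$ weakly with no boundary flux, and $\iint(|u|^2+|\nabla\log p|^2)\,p<\infty$. Then $\int p\log p$ is absolutely continuous in $t$, with derivative $\int p\,u\cdot\nabla\log p$.

*De Bruijn's identity* (Stam 1959). If a block $z$ of variables carries independent Gaussian noise of variance $a>0$ per coordinate, then $\partial_a\int p\log p=-\frac12\int p\,|\nabla_z\log p|^2$. For two laws passed through the same channel, $\partial_a\mathrm{KL}(p\|\bar p)=-\frac12\int p\,|\nabla_z\log(p/\bar p)|^2$.

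### A.1 Information behind a moving cut

Give each column a height $\varphi_r$. For a level $s$ different from all heights, let $U=U(s)=\{r:\varphi_r>s\}$. A synapse $\gamma=(r,r')$, leading from $r'$ to $r$ with $c_\gamma=c_{rr'}>0$, *crosses* $s$ if $\varphi_{r'}<s<\varphi_r$. For such a synapse put

$$
\lambda_\gamma=\varphi_r-\varphi_{r'},\qquad
\tau_\gamma=\frac{s-\varphi_{r'}}{\lambda_\gamma},\qquad
a_\gamma=\frac{\varepsilon}{c_\gamma}\,\frac{\tau_\gamma}{1-\tau_\gamma},\qquad
z_\gamma=\sigma_{r'}(x_{r'})+Z_\gamma(a_\gamma).
$$

The $Z_\gamma$ are auxiliary standard Brownian motions, independent of each other and of the network. The data behind the cut are $O_s=(x_U,(z_\gamma))$, and $p$ denotes their density at time $t$. We compare $p$ with a reference density $\bar p$ in two settings.

**(i)** For Theorem 1, take $\varphi_r=\max\{0,R-d(r,A_1\cup A_2)\}$ and $0<s<R$. Then $U=U_1\cup U_2$ with $U_j\subset B_j$, and every synapse into $U_j$ comes from $B_j$. The data split accordingly as $O_s=(O^1,O^2)$. Let $\bar p=p_1p_2$ be the product of their densities.

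**(ii)** For Theorem 2, take $\varphi_r=-\theta d(r,A)$ and $s<0$. Let $\bar p$ be the density of $O_s$ when $x$ has law $\pi$.

In both settings define

$$
\rho=\frac p{\bar p},\qquad H(s,t)=\varepsilon\,\mathbb E\log\rho,\qquad
g_\gamma=\frac{\varepsilon\nabla_{z_\gamma}\log\rho}{1-\tau_\gamma},\qquad
Q=\sum_\gamma\frac{\|g_\gamma\|^2}{2c_\gamma\lambda_\gamma}.
$$

Sums over $\gamma$ run over the crossing synapses. For $r\in U$, let $P_r$ be the following orthogonal projection in $L^2$. In setting (i), $P_r=\mathbb E[\,\cdot\,|O_s]-\mathbb E[\,\cdot\,|O^j]$ for $r\in U_j$. In setting (ii), $P_r=\mathbb E[\,\cdot\,|O_s]$.

**Lemma 1.** *$H$ is nonnegative and nonincreasing in $s$, and between consecutive heights*

$$
\partial_sH=-Q. \tag{9}
$$

*For fixed $s$ it is absolutely continuous in $t$, with*

$$
\partial_tH=\sum_{\gamma=(r,r')}\mathbb E\Big[g_\gamma\cdot\Big((1-\tau_\gamma)\,\sigma'_{r'}v_{r'}+\frac{\tau_\gamma}{c_\gamma}f_{rr'}^{\top}v_r\Big)\Big]
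+\sum_{r\in U}\mathbb E\big[P_r(\xi_r-v_r)\cdot v_r\big], \tag{10}
$$

*where $\sigma'$ is the Jacobian of $\sigma$.*

*Proof.* *Dependence on $s$.* For $s'>s$, the law of $O_{s'}$ is obtained from that of $O_s$ by applying output functions, adding independent noise and discarding variables. In setting (i) this is done separately on the two sides. So $H$ is nonincreasing by the data processing inequality.

Between heights, only the variances $a_\gamma$ change. De Bruijn's identity gives

$$
\partial H/\partial a_\gamma=-\tfrac\varepsilon2\,\|\nabla_{z_\gamma}\log\rho\|^2 .
$$

In setting (ii) this is its relative form. In setting (i), apply it to $p$ and $p_j$, and use $\nabla_{z_\gamma}\log p_j=\mathbb E[\nabla_{z_\gamma}\log p\,|\,O^j]$ for a synapse on side $j$. Since $da_\gamma/ds=\varepsilon/(c_\gamma\lambda_\gamma(1-\tau_\gamma)^2)$, we obtain (9).

*The gradient behind the cut.* The density $p$ is the integral, over the columns outside $U$, of $\mu$ times the Gaussian kernels of the $z_\gamma$. These kernels do not depend on $x_U$. Differentiating under the integral and using (3) gives

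$$
\varepsilon\nabla_r\log p=\mathbb E[b_r-v_r\,|\,O_s]\quad(r\in U),\qquad
\mathbb E[\sigma_{r'}(x_{r'})\,|\,O_s]=z_\gamma+a_\gamma\nabla_{z_\gamma}\log p .
$$

The second identity is Tweedie's formula. Insert the drift (1), noting that $f_{rr'}(x_r,t)$ is determined by $O_s$:

$$
\varepsilon\nabla_r\log p=k_r+\sum_{\gamma\text{ into }r}a_\gamma f_{rr'}\nabla_{z_\gamma}\log p+\mathbb E[\xi_r-v_r\,|\,O_s]. \tag{11}
$$

Here

$$
k_r=F_r+\sum_{r'\in U\setminus\{r\}}f_{rr'}\sigma_{r'}(x_{r'})+\sum_{\gamma\text{ into }r}f_{rr'}z_\gamma
$$

is a function of the data that does not depend on their law.

In setting (i), equation (11) also holds with $p_j,O^j$ in place of $p,O_s$ and with the same $k_r$, because no synapse joins $U_1$ to $U_2$. In setting (ii) it holds for $\bar p$ without its last term, because $\varepsilon\nabla\log\pi=b-\xi$. Subtracting cancels $k_r$. In both settings,

$$
\varepsilon\nabla_r\log\rho=\sum_{\gamma\text{ into }r}\frac{\tau_\gamma}{c_\gamma}f_{rr'}\,g_\gamma+P_r(\xi_r-v_r). \tag{12}
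$$

*Dependence on $t$.* By (3), $p$ solves a continuity equation with velocity $\mathbb E[v_r|O_s]$ in $x_r$ and $\mathbb E[\sigma'_{r'}v_{r'}|O_s]$ in $z_\gamma$. Its Fisher information in $x_U$ is at most that of $\mu$, which is integrable in time by regularity. Its Fisher information in $z_\gamma$ is at most $\dim(z_\gamma)/a_\gamma$. So the chain rule applies to $p$.

In setting (i) it applies equally to $p_1$ and $p_2$. In setting (ii), $\log\bar p$ is time independent and its gradient has at most linear growth, since the activities are bounded. It is therefore an admissible test function. In either case,

$$
\partial_tH=\sum_{r\in U}\mathbb E[\varepsilon\nabla_r\log\rho\cdot v_r]+\sum_\gamma\mathbb E[(1-\tau_\gamma)g_\gamma\cdot\sigma'_{r'}v_{r'}].
$$

Inserting (12) gives (10). ∎

We have $\|\sigma'\|\le1$ and $\|f_{rr'}\|\le c_\gamma$. So the first sum in (10) is at most $\sum_\gamma\|g_\gamma\|((1-\tau_\gamma)\beta'_\gamma+\tau_\gamma\beta_\gamma)$, with $\beta'_\gamma=\|v_{r'}\|$ and $\beta_\gamma=\|v_r\|$. In either term, the velocity may first be conditioned on any σ-algebra for which the other factors are measurable. By Cauchy–Schwarz and convexity, the sum is at most

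$$
\sqrt{2QY},\qquad Y=\sum_\gamma c_\gamma\lambda_\gamma\big((1-\tau_\gamma)\beta_\gamma'^2+\tau_\gamma\beta_\gamma^2\big). \tag{13}
$$

Furthermore, if $\bar s$ is the upper end of the range of $s$, then (9) and monotonicity give

$$
H(s,t)\ge\int_s^{\bar s}Q\,ds'. \tag{14}
$$

### A.2 Proof of Theorem 1

We work in setting (i), with $\beta'_\gamma=\|v_{r'}\|$ and $\beta_\gamma=\|v_r\|$. Write $\|v\|_B^2=\sum_{r\in B_1\cup B_2}\|v_r\|^2$, and define $\|\xi\|_B$ in the same way. Since $P_r$ is an orthogonal projection,

$$
\mathbb E[P_r(\xi_r-v_r)\cdot v_r]\le\|P_r\xi_r\|\,\|P_rv_r\|-\|P_rv_r\|^2\le\tfrac14\|\xi_r\|^2 .
$$

Hence

$$
\partial_tH\le\sqrt{2QY}+\tfrac14\|\xi\|_B^2 . \tag{15}
$$

Each unordered pair of columns contributes at most one crossing synapse, and $\lambda_\gamma\le d(r,r')$. Integrating along each synapse and using (2),

$$
\int_0^RY\,ds=\sum_{(r,r'):\,\varphi_{r'}<\varphi_r}\frac{c_{rr'}(\varphi_r-\varphi_{r'})^2}{2}\big(\|v_{r'}\|^2+\|v_r\|^2\big)\le D\|v\|_B^2 . \tag{16}
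$$

Put $M(t)=\int_0^R2s\,H(s,t)\,ds$. It is bounded on the time interval, because $H\le\varepsilon I(x_{B_1};x_{B_2})$ and the entropies involved are continuous in time. By (14), $\int_0^Rs^2Q\,ds\le M$. Multiply (15) by $2s$, integrate over $s$ and time, and apply Cauchy–Schwarz with (16). For all $t'\le t$,

$$
M(t')\le m(t'):=M(0)+R^2\varepsilon\Gamma+\int_0^{t'}2\sqrt{2DM}\,\|v\|_B\,du .
$$

Thus $\dot m\le2\sqrt{2Dm}\,\|v\|_B$, and so

$$
\sqrt{M(t)}\le\sqrt{M(0)+R^2\varepsilon\Gamma}+\sqrt{2D}\int_0^t\|v\|_B\,du .
$$

The last integral is at most $\sqrt{t\varepsilon\Sigma}$, with $\Sigma$ restricted to $B_1\cup B_2$.

The data $O^j$ contain $x_{A_j}$, and they are generated from $x_{B_j}$ with independent noise. Data processing therefore gives $M(t)\ge R^2\varepsilon I_t$ and $M(0)\le R^2\varepsilon I_0$. This proves (5). Taking $R=n/2-\ell$ gives (6). ∎

### A.3 Proof of Theorem 2

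We work in setting (ii). Here the flux must be absorbed by the dissipation that is visible behind the cut, which requires a finer choice of the $\beta$'s.

Let $\mathcal F_s$ be generated by $O_s$, the increments of $Z_\gamma$ after $a_\gamma$ for the crossing synapses, and the whole paths $Z_\gamma$ of the ascending synapses inside $U(s)$. These σ-algebras decrease as $s$ increases. The added variables are independent of $(x,O_s)$, so $\mathbb E[v_r|\mathcal F_s]=\mathbb E[v_r|O_s]$. Consequently

$$
V_r(s)=\big\|\mathbb E[v_r|O_s]\big\|,\qquad s<\varphi_r,
$$

is nonincreasing in $s$. Denote its limit as $s\uparrow\varphi_r$ by $V_r^-$.

For a crossing synapse, $g_\gamma$ and $f_{rr'}$ are $\mathcal F_s$-measurable. Both $g_\gamma$ and $\sigma'_{r'}(x_{r'})$ are $\mathcal F_{s'}$-measurable for every $s'<\varphi_{r'}$. In (13) we may thus take $\beta_\gamma=V_r(s)$ and $\beta'_\gamma=V_{r'}^-$. Then (10) yields

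$$
\partial_tH\le\sqrt{2QY}+\sum_{r\in U(s)}\big(\|\xi_r\|V_r(s)-V_r(s)^2\big). \tag{17}
$$

Define

$$
\mathcal H=\int_{-\infty}^02e^{2s}H\,ds,\qquad
\mathcal D_r=\int_{-\infty}^{\varphi_r}2e^{2s}V_r(s)^2ds,\qquad
\mathcal D=\sum_r\mathcal D_r .
$$

By (14), $\int e^{2s}Q\,ds\le\mathcal H$. We claim that

$$
\int_{-\infty}^0e^{2s}Y\,ds\le\kappa\,\mathcal D . \tag{18}
$$

The lower end of a synapse contributes

$$
c_\gamma\lambda_\gamma^2(V_{r'}^-)^2\int_0^1e^{2(\varphi_{r'}+\tau\lambda_\gamma)}(1-\tau)\,d\tau
=c_\gamma\psi(\lambda_\gamma)\,e^{2\varphi_{r'}}(V_{r'}^-)^2\le c_\gamma\psi(\lambda_\gamma)\,\mathcal D_{r'} .
$$

The upper end contributes

$$
c_\gamma\int_{\varphi_{r'}}^{\varphi_r}e^{2s}(s-\varphi_{r'})V_r(s)^2ds\le\tfrac12c_\gamma\lambda_\gamma^2\,\mathcal D_r\le c_\gamma\psi(\lambda_\gamma)\,\mathcal D_r .
$$

To see the first inequality, write the nonincreasing function $V_r^2$ as a positive mixture of indicators of $\{s<s_0\}$ with $s_0\le\varphi_r$. For one such indicator, $\mathcal D_r=e^{2s_0}$ and the integral is at most $e^{2s_0}\lambda_\gamma^2/2$. Summing over synapses and using $\lambda_\gamma\le\theta d(r,r')$ proves (18).

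Now multiply (17) by $2e^{2s}$ and integrate over $s$. Cauchy–Schwarz gives, at almost every time in $[0,t]$,

$$
\dot{\mathcal H}\le\sqrt{8\kappa\mathcal H\mathcal D}+\Xi\sqrt{\mathcal D}-\mathcal D
\le\Big(\sqrt{2\kappa\mathcal H}+\frac\Xi2\Big)^2
\le\Big(2\kappa+\frac1t\Big)\mathcal H+(1+2\kappa t)\frac{\Xi^2}4 .
$$

Since $\mathcal H(0)=0$, Gronwall's inequality gives

$$
\mathcal H(t)\le\tfrac14\,t\,\Xi^2e^{2\kappa t+1}\le t\,\Xi^2e^{2\kappa t}.
$$

Every $O_s$ with $s<0$ contains $x_A$, so $\mathcal H\ge\varepsilon\,\mathrm{KL}(\mu_t^A\|\pi^A)$. This proves (7).

For (8), use $\Xi\le\Xi_0e^{-\theta n}$ and $\kappa\le D\theta^2e^{2\theta\ell}$, and choose $\theta=n/(2Dt)$. ∎

## Appendix B: The Networks of Theorem 3

### B.1 A relay chain

Place single neurons $x_k\in\mathbb R$, $-K\le k\le K$, at spacing $\ell$, and let $A_1,A_2$ be the two ends. Put $m^2=C\varepsilon\log K$ for a large constant $C$, and let $\sigma$ clip its argument to $[-m/2,m/2]$. The central neuron has drift $-x_0/K^3$. For $k\ne0$, let $k^*$ be the neighbour of $k$ toward the centre, and set

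$$
b_k=-x_k+u_k,\qquad u_k=2\sigma(x_{k^*})\,\mathbf 1\{\text{time}\ge t_k\},\qquad t_k=(|k|-1)\log4 .
$$

Start from the product Gaussian law $\pi$ that is stationary for $u=0$. It has variance $\varepsilon K^3$ at the centre and $\varepsilon$ elsewhere. We have $D=2\ell^2$, and we take $t=K\log4$. Then $n^2/(Dt)=K/\log2$.

For $k\ne0$ write $x_k=y_k+\eta_k$. Here the $\eta_k$ are independent stationary Ornstein–Uhlenbeck processes, and $\dot y_k=u_k-y_k$ with $y_k(0)=0$. Let $\chi$ be the sign of $x_0(0)$. Call a run *good* if, throughout $[0,t]$, we have $\chi x_0\ge m/2$ and $|\eta_k|\le m/4$ for all $k\neq0$.

The condition on the $\eta_k$ fails with probability $O(K^2e^{-cm^2/\varepsilon})=O(1/K)$, for an absolute constant $c>0$, by the Gaussian tail bound for the supremum on unit time intervals. Up to a factor $1+o(1)$, $x_0$ is its initial value plus an independent martingale whose supremum has mean $O(\sqrt{\varepsilon K})$. The initial density is $O((\varepsilon K^3)^{-1/2})$. So the condition on $x_0$ also fails with probability $O(1/K)$.

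In a good run, induction on $|k|$ shows that $u_k=\chi m$ from time $t_k$ on. Indeed, from time $t_k+\log4$ on this gives $\chi y_k\ge3m/4$ and hence $\chi x_k\ge m/2$. At time $t$ both ends therefore have the sign $\chi$. Their signs are uniform by symmetry, so Fano's inequality gives $I_t\ge\log2-o(1)$.

By the chain rule, $\frac d{dt}\,\varepsilon\,\mathrm{KL}(\mu\|\pi)=\mathbb E[(u-v)\cdot v]$. Hence $\varepsilon\Sigma\le\int_0^t\mathbb E[u\cdot v]$. Since $u_k$ does not depend on $x_k$, integration by parts gives $\mathbb E[u_kv_k]=\mathbb E[u_kb_k]$. Since $u_k$ is independent of $\eta_k$, this equals $\mathbb E[u_k(u_k-y_k)]$.

The time integral of $u_k(u_k-y_k)$ is at most $m^2$ in a good run and at most $2m^2t$ in any run. Therefore

$$
\varepsilon\Sigma\le2Km^2\big(1+2t\cdot O(1/K)\big)=O(\varepsilon K\log K).
$$

This proves part (a). ∎

### B.2 A linear chain

On the sites $0,\dots,n$, take the drift $D\Delta x-x/t$, where $\Delta$ is the graph Laplacian of the path and $t$ is the fixed observation time. Let a constant force $\Xi_0$ act at site $0$, and put $A=\{n\}$.

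Without activity bounds, $x_n$ is Gaussian in equilibrium, with variance at most $\varepsilon t$. The force leaves the variance unchanged and shifts the mean by

$$
\bar m=\Xi_0\int_0^te^{-u/t}q_u(0,n)\,du,
$$

where $q_u=e^{uD\Delta}$. Hence $\mathrm{KL}\ge\bar m^2/(2\varepsilon t)$.

By reflection, $q_u(0,n)$ is at least the corresponding transition probability of the random walk on $\mathbb Z$. For $u\in[t-1,t]$ and $n\ll t\ll n^2/\log n$, the local moderate deviation estimate for this walk gives the value $\exp(-(1+o(1))n^2/(4Dt))$. So $\log\mathrm{KL}\ge-(1+o(1))n^2/(2Dt)$.

Relative entropy is lower semicontinuous, so this persists for sufficiently wide activity bounds. The opposite inequality is (8). This proves part (b). ∎

## References

Allahverdyan, A. E., Janzing, D., & Mahler, G. (2009). Thermodynamic efficiency of information and heat flow. *J. Stat. Mech.*, P09011.

Ambrosio, L., Gigli, N., & Savaré, G. (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures* (2nd ed.). Birkhäuser.

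Aurell, E., Gawędzki, K., Mejía-Monasterio, C., Mohayaee, R., & Muratore-Ginanneschi, P. (2012). Refined second law of thermodynamics for fast random processes. *J. Stat. Phys.*, 147, 487–505.

Bryant, S. J., & Machta, B. B. (2023). Physical constraints in intracellular signaling: The cost of sending a bit. *Phys. Rev. Lett.*, 131, 068401.

Carne, T. K. (1985). A transmutation formula for Markov chains. *Bull. Sci. Math.*, 109, 399–405.

Davies, E. B. (1992). Heat kernel bounds, conservation of probability and the Feller property. *J. Anal. Math.*, 58, 99–119.

Föllmer, H. (1986). Time reversal on Wiener space. *Lecture Notes in Math.*, 1158, 119–129.

Gallay, T., & Slijepčević, S. (2012). Distribution of energy and convergence to equilibria in extended dissipative systems. arXiv:1212.1573.

Gosset, D., & Huang, Y. (2016). Correlation length versus gap in frustration-free systems. *Phys. Rev. Lett.*, 116, 097202.

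Holley, R., & Stroock, D. (1977). In one and two dimensions, every stationary measure for a stochastic Ising model is a Gibbs state. *Commun. Math. Phys.*, 55, 37–45.

Horowitz, J. M., & Esposito, M. (2014). Thermodynamics with continuous information flow. *Phys. Rev. X*, 4, 031015.

Lupu, T. (2016). From loop clusters and random interlacements to the free field. *Ann. Probab.*, 44, 2117–2146.

Masaoka, R., Soejima, T., & Watanabe, H. (2024). Rigorous lower bound of dynamic critical exponents in critical frustration-free systems. arXiv:2406.06415.

Nakazato, M., & Ito, S. (2021). Geometrical aspects of entropy production in stochastic thermodynamics based on Wasserstein distance. *Phys. Rev. Research*, 3, 043093.

Otsubo, S., Ito, S., Dechant, A., & Sagawa, T. (2020). Estimating entropy production by machine learning of short-time fluctuating currents. *Phys. Rev. E*, 101, 062106.

Peterson, C., & Söderberg, B. (1989). A new method for mapping optimization problems onto neural networks. *Int. J. Neural Syst.*, 1, 3–22.

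Ritter, H. (1990). A spatial approach to feature linking. *Proc. Int. Neural Network Conf.*, Paris.

Seifert, U. (2005). Entropy production along a stochastic trajectory and an integral fluctuation theorem. *Phys. Rev. Lett.*, 95, 040602.

Somers, D., & Kopell, N. (1993). Rapid synchronization through fast threshold modulation. *Biol. Cybern.*, 68, 393–407.

Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*, 2, 101–112.

Terman, D., & Wang, D. L. (1995). Global competition and local cooperation in a network of neural oscillators. *Physica D*, 81, 148–176.

Varopoulos, N. T. (1985). Long range estimates for Markov chains. *Bull. Sci. Math.*, 109, 225–252.

von der Malsburg, C. (1981). The correlation theory of brain function. Internal Report 81-2, MPI for Biophysical Chemistry, Göttingen.

Wersing, H., Steil, J. J., & Ritter, H. (2001). A competitive-layer model for feature binding and sensory segmentation. *Neural Computation*, 13, 357–387.
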